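\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\bbR{\mathbb R}
\newcommand\bbZ{\mathbb Z}
\newcommand\cR{\mathcal R}
\newcommand\cF{\mathcal F}
\newcommand\cS{\mathcal S}
\newcommand\cW{\mathcal W}
\newcommand\cH{\mathcal H}
\newcommand\sU{\mathsf U}
\newcommand\sJ{\mathsf J}
\newcommand\sQ{\mathsf Q}
\newcommand\sgn{\operatorname{sgn}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Sharp conditioning of missing data recovery\\ behind a round beamstop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intensities hidden by the beamstop in coherent diffraction imaging
can be computed from the measured ones by a linear recovery operator.
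The asymptotics of its norm are known when the beamstop and the support
of the autocorrelation are aligned cubes, or are both balls. In these
cases the variables separate. For a round beamstop and \emph{every}
convex autocorrelation support, we determine the norm up to a factor
that depends only on the dimension. We obtain asymptotic equalities for
all polytopes and, with an explicit constant, for generic smooth
supports. In the plane we also show that rotating a square beamstop
against a square support does not change the exponential rate.
\end{abstract}

\section{Introduction}
A coherent diffraction imaging experiment records the squared modulus
of the Fourier transform of an unknown density, except in a region
$\cW\subset\bbR^d$ that lies in the shadow of a beamstop. The recorded
function is the Fourier transform of the autocorrelation of the density,
which vanishes outside a bounded set $\cS=-\cS$. Barmherzig, Barnett,
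Epstein, Greengard, Magland and Rachh~\cite{BBE} used this constraint to
fill the hole by linear least squares. For $\cW=[-k_0,k_0]^d$ and
$\cS=[-\frac\beta2,\frac\beta2]^d$, they showed that the norm of their
recovery operator on a fine grid behaves like
\begin{equation}\label{old}
 \kappa\sim\frac{e^{\pi\beta k_0}}{\sqrt{4\pi d}\,[\beta k_0]^{1/4}},
 \qquad \beta k_0\to\infty .
\end{equation}
Their argument factors the problem into one-dimensional problems and
applies a theorem of Fuchs~\cite{Fuchs}.

We prove results of the same precision when there is no such
factorization. Let $\cW$ be the ball of radius $k_0$, and let $\cS$ be a
convex body of least width $\beta$. Suppose, for instance, that the
inscribed ball of $\cS$ touches the boundary at a single pair of points,
where the principal curvatures are $2b_j/\beta$ with $0<b_j<1$. Then
\begin{equation}\label{new}
 \kappa\sim\frac{e^{\pi\beta k_0}}{\sqrt{4\pi}\,[\beta k_0]^{1/4}}
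 \prod_{j=1}^{d-1}\left[\frac{1-\sqrt{b_j}}{1+\sqrt{b_j}}\right]^{1/4}.
\end{equation}
The results are stated in Section~\ref{s.norm}. Besides~\eqref{new},
they show the following.
\begin{enumerate}
\item For every convex support, the algebraic factor in $\kappa$ is
determined by one volume, which measures how freely a nearly maximal
ball can move inside $\cS$. Its order ranges from $[\beta k_0]^{-d/4}$
to $[\beta k_0]^{-1/4}$.
\item If $\cS$ is a polytope, and its points of contact with the
inscribed ball span a space of dimension $\ell$, then $\kappa$ is
asymptotic to a constant times $[\beta k_0]^{-\ell/4}e^{\pi\beta k_0}$.
For a cubical support, rounding the beamstop therefore
improves~\eqref{old} by a factor of order $[\beta k_0]^{(d-1)/4}$.
\item When $d=2$, the exponent in~\eqref{old} is correct whatever the
angle between the two squares.
\end{enumerate}

The closest earlier work, apart from~\cite{BBE,Fuchs}, is Slepian's
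treatment of two balls~\cite{Slepian}. Comparing $\cS$ with an inscribed
ball and a circumscribed slab, one can deduce the exponent
in~\eqref{new} from these papers. This leaves a factor of order
$[\beta k_0]^{(d-1)/4}$ undetermined. The later estimates of
Barnett~\cite{Barnett} and of Shah and Urschel~\cite{SU} for Fourier
submatrices, and those of Kulikov~\cite{Kulikov} for prolate
eigenvalues, are one-dimensional. For general sets in $\bbR^d$,
Jaming~\cite{Jaming} gives an upper bound with an unspecified constant in
the exponent. The papers~\cite{IM,HIM} estimate the number of
concentration eigenvalues in a given range, whereas we need the distance
from the largest one to $1$.

Our main tool is an extrapolation inequality, proved in
Appendix~\ref{A1} by adding a time variable and using a Klein--Gordon
equation. In Section~\ref{s.samp} we transfer the results to the
discrete operator, with explicit conditions on the grid.

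\section{The Recovery Operator}
We use the grids of~\cite{BBE}. Let $J=[1-mN:mN]^d$, where $m$ is the
oversampling factor, and let $\cF$ be the unitary DFT on $J$. Put
\[
 W=\{k\in J:\ k/m\in\cW\},\qquad R=\{j\in J:\ j/(2N)\notin\cS\}.
\]
Write $A=\cF^*_{R,W}$ and $A'=\cF^*_{R,W^c}$ for the corresponding blocks
of $\cF^*$. When $A$ is injective, the recovery operator is
$\cR_{R,W}=-(A^*A)^{-1}A^*A'$. Since $AA^*+A'A'^*=I$, we have
$\cR_{R,W}\cR_{R,W}^*=(A^*A)^{-1}-I$. Hence
\begin{equation}\label{normR}
 \|\cR_{R,W}\|^2=\frac{\lambda_0}{1-\lambda_0},\qquad
 \lambda_0=\|\cF^*_{R^c,W}\|^2 .
\end{equation}

We write $\|f\|_X$ for the $L^2$ norm of $f$ on $X$, and call the support
of $\hat f$ the spectrum of $f$.

\begin{definition}
Let $G$ be a locally compact abelian group, $X\subset G$ and
$Y\subset\hat G$. Then $\kappa_G(X,Y)$ is the supremum of
$\|f\|_X/\|f\|_{X^c}$ over nonzero $f\in L^2(G)$ with spectrum in $Y$. We
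set $\kappa=\kappa_{\bbR^d}(\cW,\cS)$, for the pairing
$e^{2\pi i k\cdot y}$.
\end{definition}

We have $\kappa_G^2=\lambda_0/(1-\lambda_0)$, where $\lambda_0$ is the
squared norm of the Fourier transform truncated to $X$ and $Y$. Thus
$\kappa_G(X,Y)=\kappa_{\hat G}(Y,X)$, and this number increases with both
sets. By~\eqref{normR}, it equals $\|\cR_{R,W}\|$ on the finite grid.

Throughout, $\cW$ and $\cS$ are convex bodies symmetric about the origin.
Let $r(\cdot)$ denote the inradius, and put
\[
 c=2\pi\,r(\cW)\,r(\cS),\qquad K=\cS/r(\cS).
\]
In the notation of the introduction, $c=\pi\beta k_0$. Except in
Section~\ref{s.samp}, we rescale so that $r(\cW)=1$ and use the transform
$\hat f(\xi)=(2\pi)^{-d/2}\int f(x)e^{-ix\cdot\xi}dx$. The admissible
functions are then those with spectrum in $cK$.

Let $B$ be the open unit ball, and let $h$ be the support function of
$K$. The \emph{contact set} is
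\[
 \Gamma=\partial K\cap\partial B=\{u:\ |u|=1,\ h(u)=1\}.
\]
Finally, put $w(x)=\sqrt{1-|x|^2}$ on $B$ and $t(x)=\sqrt{|x|^2-1}$ on
$B^c$.

\section{The Norm of the Recovery Operator}\label{s.norm}
For $c\ge1$, the centers of the balls of radius $c-1$ in $cK$ form the set
\begin{equation}\label{D}
 D=\{\xi:\ \xi\cdot u\le 1+c(h(u)-1)\text{ for all unit vectors }u\}.
\end{equation}
Let $V=|D\cap\sqrt c\,B|$ be the volume of its part within distance
$\sqrt c$ of the origin. The set $D$ contains $B$ and lies in a slab of
width $2$, so $|B|\le V\le C_d\,c^{(d-1)/2}$.

\begin{theorem}\label{thm1}
There is a constant $C_d$, depending only on $d$, such that if $\cW$ is a
ball, $\cS$ is any symmetric convex body, and $c\ge1$, then
\[
 C_d^{-1}\,V^{1/2}c^{-d/4}e^{c}\le\kappa\le C_d\,V^{1/2}c^{-d/4}e^{c}.
\]
\end{theorem}

The upper bound is proved in Appendix~\ref{A1}. For the lower bound we
use the functions
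\[
 \Phi_\rho(x)=\cos\big(\rho\sqrt{x\cdot x-1}\big),\qquad\rho\ge0.
\]
They go back to van der Maas~\cite{Maas}, and are related to the
Kaiser--Bessel trial functions of~\cite{Barnett}. They are entire. From
$2(\Re\sqrt\zeta)^2=|\zeta|+\Re\zeta$, with $\zeta=1-z\cdot z$, we get
$|\Phi_\rho(z)|\le e^{\rho(1+|\Im z|)}$. By the Paley--Wiener theorem,
the spectrum of $\Phi_\rho$ lies in $\rho\bar B$.

\begin{proof}[Proof of the lower bound]
Let $p(x)=\int_{D\cap\sqrt cB}\cos(x\cdot\xi)\,d\xi$ and
$f=p\,\Phi_{c-1}$. The spectrum of $f$ lies in $cK$, and
$\|f\|_{B^c}^2\le\|p\|^2=(2\pi)^dV$. For $|x|<c^{-1/2}$ we have
$p\ge V\cos1$ and $\Phi_{c-1}=\cosh((c-1)w)\ge\frac12e^{c-2}$. Hence
$\|f\|_B^2\ge C_d^{-1}V^2c^{-d/2}e^{2c}$.
\end{proof}

The leading constant comes from an extremal problem that involves only
the contact set.

\begin{definition}\label{defS}
Let $L$ be the span of $\Gamma$, and let $\ell=\dim L$. An
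\emph{amplitude} is a function
\[
 A(x',t)=\iint_{L\times\bbR} a(\xi',s)\,e^{i(x'\cdot\xi'+ts)}\,d\xi'\,ds,
\]
where $a$ is smooth and compactly supported in the open cone
$\{s>\max_{u\in\Gamma}\xi'\cdot u\}$. Put
\[
 \|A\|^2=\sum_\pm\int_{L\setminus B}|A(x',\pm t(x'))|^2\,dx'.
\]
We let $\Sigma(\Gamma)$ be the least constant such that
$|A(0,i)|^2\le\Sigma(\Gamma)\|A\|^2$ for all amplitudes.
\end{definition}

\begin{theorem}\label{thm2}
Let $\cW$ be a ball, fix $K$, and let $c\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma$ consists of two points, near which
$\partial K$ is $C^2$, and that the principal curvatures
$b_1,\dots,b_{d-1}$ at these points lie in $(0,1)$. Then
\[
 \kappa\sim\frac{e^c}{2(\pi c)^{1/4}}
 \prod_{j=1}^{d-1}\left[\frac{1-\sqrt{b_j}}{1+\sqrt{b_j}}\right]^{1/4}.
\]
\item[(b)] Suppose that $K$ is a polytope, or that $\ell=d$. Then
$0<\Sigma(\Gamma)<\infty$ and
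\[
 \kappa\sim\Sigma(\Gamma)^{1/2}\,(\pi/c)^{\ell/4}\,e^c .
\]
If $\ell=1$, then $\Sigma(\Gamma)=1/(4\pi)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{A2}. Curvatures at a contact point always
lie in $[0,1]$, so the condition on them in (a) is one of
nondegeneracy. A linear change of variables extends both theorems to
ellipsoidal beamstops. By the symmetry of $\kappa_G$, they also apply to
an ellipsoidal support and any symmetric convex beamstop.

In the next result neither set need be round. Its proof is in
Appendix~\ref{A3}.

\begin{theorem}\label{thm3}
Let $d=2$. Suppose that $\cW$ and $\cS$ are invariant under the rotations
by $2\pi/p$ and $2\pi/q$ respectively, for some integers $p,q\ge4$. Then,
for $c\ge1$ and an absolute constant $C$,
\[
 C^{-1}c^{-1/2}e^c\le\kappa\le e^c .
\]
\end{theorem}

\section{Examples}
In the first three examples the beamstop is the ball of radius $k_0$.

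\begin{example}
Let $\cS$ be an ellipsoid with semi-axes $s_1<s_2\le\dots\le s_d$. Then
$c=2\pi k_0s_1$, the curvatures of $K$ are $s_1^2/s_j^2$, and
\[
 \kappa\sim\frac{e^c}{2(\pi c)^{1/4}}
 \prod_{j=2}^d\left[\frac{s_j-s_1}{s_j+s_1}\right]^{1/4}.
\]
\end{example}

\begin{example}
Let $\cS$ be a box whose smallest side length $\beta$ occurs in exactly
$\ell$ coordinates. Then $\kappa$ is asymptotic to a constant, depending
only on $\ell$, times $[\beta k_0]^{-\ell/4}e^{\pi\beta k_0}$. For
$\ell=1$ the constant is $(4\pi)^{-1/2}$ in every dimension.
\end{example}

\begin{example}
Let $d=2$ and $h(\cos\theta,\sin\theta)=1+\epsilon|\sin\theta|^a$. This is
a support function if $a\ge2$ and $\epsilon>0$ is small. By~\eqref{D},
the set $D$ is comparable to a rectangle with sides $1$ and $c^{1/a}$.
Thus $\kappa\asymp c^{-1/2+1/(2a)}e^c$, and every power of $c$ between
$-\frac12$ and $-\frac14$ occurs.
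\end{example}

\begin{example}
Let $\cW$ and $\cS$ be squares of sides $2k_0$ and $\beta$, at an
arbitrary angle. Enclosing one in a square aligned with the other and
using~\eqref{old} gives an exponent as large as $\sqrt2\,\pi\beta k_0$.
Theorem~\ref{thm3} shows that the exponent is always $\pi\beta k_0$.
\end{example}

\section{The Effects of Sampling}\label{s.samp}
Fix $\cS$ and the shape of $\cW$, let $k_0=r(\cW)$, and write
$\kappa=\kappa(k_0)$. Constants in this section may depend on the two
shapes.

\begin{theorem}\label{thm4}
If $k_0$, $m/k_0$ and $N/k_0^2$ all tend to infinity, then
\[
 \kappa(k_0-\epsilon)\le\|\cR_{R,W}\|\le(1+o(1))\,\kappa(k_0+\epsilon),
 \qquad \epsilon=C\Big(\frac{k_0}m+\frac{k_0^2}N\Big).
\]
Consequently, Theorems~\ref{thm1}--\ref{thm3} hold for $\|\cR_{R,W}\|$ in
this limit, up to factors $1+o(1)$.
\end{theorem}

\begin{proof}
We pass twice from a group $G$ to a quotient $G'=G/M\bbZ^d$. In the first
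step $G=\bbR^d$, $M=m$, and $(X,Y)=(\cS,\cW)$. In the second step
$G=m^{-1}\bbZ^d$ is the dual of the first quotient, $M=2N$, and
$(X,Y)=(\cW,\cS)$. This produces the finite grid. We allow the sets to be
dilated by factors $1+o(1)$. By Theorem~\ref{thm1} and monotonicity,
there is an integer $n\asymp k_0$ with $\kappa(2k_0)\le e^n$. We claim
that in both steps
\begin{align}
 \kappa_G(X,Y)&\le\kappa_{G'}(X,Y+CM^{-1}B),\label{per1}\\
 \kappa_{G'}(X,Y)&\le(1+o(1))\,\kappa_G(X,Y+CnM^{-1}B).\label{per2}
\end{align}

For~\eqref{per1} we periodize as in Benedicks~\cite{Ben}. If
$f\in L^2(G)$ has spectrum in $Y$, then for almost every
$\eta\in[0,1/M]^d$ the periodic function
\[
 f_\eta(x)=\sum_{j\in\bbZ^d}f(x+Mj)e^{-2\pi i\eta\cdot(x+Mj)}
\]
has spectrum in $Y-\eta$. The mean of $|f_\eta(x)|^2$ over $\eta$ is
$\sum_j|f(x+Mj)|^2$. Averaging the squared inequalities for the $f_\eta$
gives~\eqref{per1}.

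For~\eqref{per2}, let $\chi(x)=\prod_i[\sin(8x_i/M)/(8x_i/M)]^n$. Its
spectrum lies in $CnM^{-1}B$. Also $|\chi|\le1$, $\chi\to1$ uniformly on
$X$, and $\sum_{j\ne0}|\chi(x+Mj)|^2\le C16^{-n}$ on
$[-\frac M2,\frac M2]^d$. If $f\in L^2(G')$ has spectrum in $Y$, the
definition of $\kappa_G$ applied to $\chi f$ gives
\[
 (1-o(1))\|f\|_X^2\le\kappa_G(X,Y+CnM^{-1}B)^2
 \big(\|f\|_{X^c}^2+C16^{-n}\|f\|^2\big),
\]
with norms taken on $G'$. Here $\kappa_G=O(e^n)$. In the first step this
holds by the choice of $n$, and in the second by~\eqref{per2} for the
first. The last term can therefore be absorbed, which proves~\eqref{per2}.

Chaining these inequalities dilates $\cW$ by $1+O(1/m)$ and $\cS$ by
$1+O(k_0/N)$. On $\bbR^d$ only the product of the two dilation factors
matters, and the stated bounds follow. Replacing $k_0$ by
$k_0\pm\epsilon$ changes $c$ by $o(1)$. By~\eqref{D}, it changes $V$ by a
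factor $1+o(1)$.
\end{proof}

\section{Conclusions}
Behind a round beamstop, the least width of a convex autocorrelation
support fixes the exponential growth of the recovery operator. The way
in which the support touches its inscribed ball fixes the algebraic
factor and, under the hypotheses of Theorem~\ref{thm2}, the constant.

Several questions remain. We have no closed form for $\Sigma(\Gamma)$
when $K$ is a square. Theorem~\ref{thm3} leaves a gap of order $c^{1/2}$.
We have not treated arbitrary pairs of convex bodies, or a fixed
oversampling factor $m$.

\appendix
\section{Appendix}\label{A1}
Here we prove the upper bound in Theorem~\ref{thm1}. Constants $C$ depend
only on $d$. Regard $t$ as an independent variable and put
$q(x,t)=t^2-|x|^2+1$. This polynomial is affine on every line in a
direction $(u,1)$ with $|u|=1$, so Cauchy's formula can be used on such
lines. In effect, the next lemma gives a tempered fundamental solution
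supported in a characteristic half-space; see~\cite{Hor} for the general
theory of such solutions.

\begin{lemma}\label{lem1}
Let $|u|=1$, and let $G(x,t)$ be a Schwartz function with spectrum in
$\{(\xi,\tau):\xi\cdot u+\tau\ge0\}$. Then
\[
 \lim_{\epsilon\to0}\iint_{|q|>\epsilon}\frac Gq\,dx\,dt
 =i\pi\sum_\pm\int_{B^c}\sgn(\pm t(x)-x\cdot u)\,
 \frac{G(x,\pm t(x))}{2t(x)}\,dx .
\]
\end{lemma}

\begin{proof}
Let $s=t+x\cdot u$ and $l=t-x\cdot u$, and let $y$ be the projection of
$x$ onto $u^\perp$. Then $dx\,dt=\frac12ds\,dl\,dy$. For $l\ne0$ we have
$q=l(s-s_0)$, where $s_0=(|y|^2-1)/l$. As a function of $s$, $G$ has only
nonnegative frequencies, so
\[
 \int_{|q|>\epsilon}\frac Gq\,ds\longrightarrow \frac{i\pi}{l}\,G|_{s=s_0}.
\]
The truncated Hilbert transforms of a Schwartz function are
$O((1+|s_0|)^{-1})$, uniformly in the truncation. To see this, use the
derivative where $|s-s_0|<1$ and the decay elsewhere. The integral above
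is thus bounded by $(|l|+||y|^2-1|)^{-1}$ times a rapidly decreasing
function of $(l,y)$. This bound is integrable, so dominated convergence
applies. Finally, $dl\,dy/(2|l|)$ and $dx/(2|t|)$ both represent the
measure $\delta(q)$ on the hypersurface $q=0$.
\end{proof}

\begin{lemma}\label{lem2}
Let $f\in L^2$ have spectrum in $cK$, and let $g\in C_c^\infty(B)$. Put
$D_\tau=d\,(c+2-\tau)D$. Then
\[
 \Big|\int g\bar f\,dx\Big|\le C\|f\|_{B^c}\sum_\mu\int_{-\infty}^{c+1}
 \big\|(\mu e^{\tau w}g)^\wedge\big\|_{D_\tau}\,d\tau ,
\]
where $\mu$ runs over the functions $1,\ 1/w,\ x_1/w,\dots,x_d/w$.
\end{lemma}

\begin{proof}
For unit vectors $u$, put $\omega(u)=1+c(h(u)-1)\ge1$ and
$v(u)=u/\omega(u)$. Choose $u_1,\dots,u_d$ to maximize
$|\det(v(u_1),\dots,v(u_d))|$, as in Auerbach's lemma. By Cramer's rule,
each $v(u)$ is a combination of the $v(u_j)$ with coefficients in
$[-1,1]$. Therefore
\begin{equation}\label{auer}
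 \{\xi:\ |\xi\cdot u_j|\le\omega(u_j),\ 1\le j\le d\}\subset dD .
\end{equation}
Choose also $u_0\in\Gamma$, and let
$\mathcal U=\{\pm u_0,\dots,\pm u_d\}$. Fix a smooth function $\theta$
equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put
\[
 \chi(\xi,\tau)=\prod_{u\in\mathcal U}\theta(\xi\cdot u+\tau-ch(u)).
\]
On the support of $\chi$ we have $|\xi\cdot u_j|\le\omega(u_j)+c-\tau$.
For $j=0$ this gives $\tau\le c+1$. It follows that
$|\xi\cdot u_j|\le(c+2-\tau)\omega(u_j)$, and so $\xi\in D_\tau$
by~\eqref{auer}.

The function $\Psi(\cdot,\tau)=(w^{-1}e^{\tau w}g)^\wedge$ solves
$(\partial_\tau^2-\Delta_\xi-1)\Psi=0$. It decays exponentially, in every
Schwartz seminorm in $\xi$, as $\tau\to-\infty$. Hence $U=\chi\Psi$ is a
Schwartz function, and $\partial_\tau U(\cdot,0)=\hat g$ on $cK$. Each
term in the Leibniz expansion of $(\partial_\tau^2-\Delta_\xi-1)U$ that
does not cancel contains a derivative of a factor of $\chi$. Grouping
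the terms accordingly, we obtain
\[
 (\partial_\tau^2-\Delta_\xi-1)U=\sum_{u\in\mathcal U}F_u .
\]
Here $F_u$ is a Schwartz function supported in
$\operatorname{supp}\chi\cap\{\xi\cdot u+\tau\ge ch(u)\}$, and
\begin{equation}\label{Fu}
 |F_u|\le C(|\Psi|+|\nabla_{\xi,\tau}\Psi|).
\end{equation}

Write $\tilde U(x,t)=(2\pi)^{-d/2}\iint Ue^{i(x\cdot\xi+t\tau)}d\xi\,d\tau$,
so that $-q\tilde U=\sum_u\tilde F_u$. Since $\hat f$ vanishes outside
$cK$, Plancherel's theorem gives
\[
 \int g\bar f\,dx=\frac1{2\pi}\iint(-it)\tilde U\bar f\,dx\,dt
 =\frac i{2\pi}\lim_{\epsilon\to0}\sum_u\iint_{|q|>\epsilon}
 \frac{t\bar f\tilde F_u}{q}\,dx\,dt .
\]
All derivatives of $f$ are bounded, so $t\bar f\tilde F_u$ is a Schwartz
function. Its spectrum lies in $\{\xi\cdot u+\tau\ge0\}$, because
$\xi\cdot u\le ch(u)$ on $cK$. Lemma~\ref{lem1} now gives
\[
 \Big|\int g\bar f\,dx\Big|\le\frac14\sum_{u,\pm}\int_{B^c}
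 |f(x)|\,|\tilde F_u(x,\pm t(x))|\,dx
 \le\frac12\|f\|_{B^c}\sum_u\int\|F_u(\cdot,\tau)\|\,d\tau .
\]
The last step uses the Cauchy--Schwarz and Minkowski inequalities and
Plancherel's theorem in $\xi$. The lemma follows from~\eqref{Fu}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm1}]
Let $\eta=1/(2c^2)$. We cover $B$ by the sets $\{w\le\eta\}$,
$\{\eta<w<0.9\}$ and $\frac12B$.

A line parallel to $u_0\in\Gamma$ meets the first set in length at most
$2\eta$. On such a line $f$ has spectrum in $[-c,c]$, so $|f|^2$ is at
most $c/\pi$ times its integral over the line. Thus
\begin{equation}\label{shell}
 \|f\|^2_{\{w\le\eta\}}\le\frac1{\pi c}\big(\|f\|_B^2+\|f\|_{B^c}^2\big).
\end{equation}
If $g$ is supported in the second set, then $|\mu|\le1/\eta$ on its
support. Lemma~\ref{lem2} and Plancherel's theorem give
\begin{equation}\label{ann}
 \|f\|_{\{\eta<w<0.9\}}\le Cc^4e^{0.9c}\|f\|_{B^c}.
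\end{equation}

Now let $g$ be supported in $\frac12B$, where $|\mu|\le2$. The range
$\tau\le c/2$ contributes at most $Ce^{c/2}\|g\|$ to the integral in
Lemma~\ref{lem2}. For $\tau\ge c/2$ we use
$e^{\tau w}\le e^\tau e^{-c|x|^2/4}$. Let $P$ be the operator
$\varphi\mapsto(e^{-c|x|^2/4}\varphi)^\wedge|_{D_\tau}$. Then $PP^*$ has
kernel $(2\pi c)^{-d/2}e^{-|\xi-\xi'|^2/(2c)}$ on $D_\tau\times D_\tau$.
Schur's test and a covering by balls of radius $\sqrt c$ yield
\[
 \|P\|^2\le Cc^{-d/2}\sup_\xi|D_\tau\cap(\xi+\sqrt cB)|
 \le Cc^{-d/2}(c+2-\tau)^dV .
\]
We have used that the supremum is attained at $\xi=0$, by symmetry and
the Brunn--Minkowski inequality. Integration in $\tau$ gives
\[
 \|f\|_{\frac12B}\le C\big(V^{1/2}c^{-d/4}e^c+e^{c/2}\big)\|f\|_{B^c}.
\]
Since $V\ge|B|$, this bound, \eqref{shell} and~\eqref{ann} complete the
proof.
\end{proof}

\section{Appendix}\label{A2}
Here we prove Theorem~\ref{thm2}; constants may now depend on $K$. We
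split off an exponential factor and solve an extremal problem for the
remaining amplitude. This plan is that of Szeg\H o and Widom for extremal
polynomials in one variable~\cite{Widom}.

Write $x=(x',x'')\in L\times L^\perp$, $n=d-\ell$ and $y=\sqrt c\,x''$.
When $n=0$, the variable $y$ is absent. In case (a) we take the principal
directions as axes in $L^\perp$, and set
\[
 Q(\zeta)=\frac12\sum_j\frac{b_j}{1-b_j}\zeta_j^2 .
\]
In case (b) we set $Q=0$. Let $\sQ=Q(-i\nabla_y)$, and let $\Lambda$ be the
squared norm of $e^{-|y|^2/2}e^{-\sQ}$ on $L^2(\bbR^n)$. We shall prove
that
\begin{equation}\label{goal}
 c^{\ell/2}e^{-2c}\kappa^2\longrightarrow\pi^{\ell/2}\,\Sigma(\Gamma)\,\Lambda .
\end{equation}
In case (b), $\Lambda=1$. In case (a), the compact self-adjoint operator
$e^{-|y|^2/2}e^{-2\sQ}e^{-|y|^2/2}$ has a positive kernel. A Gaussian
integration shows that $\exp(-\sum_j y_j^2/(2\sqrt{b_j}))$ is an
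eigenfunction. Being positive, it belongs to the largest eigenvalue, and
we find
\[
 \Lambda=\prod_j\left[\frac{1-\sqrt{b_j}}{1+\sqrt{b_j}}\right]^{1/2}.
\]

We need two preliminary facts. First, uniformly for bounded $\xi'$ and
$\zeta$,
\begin{equation}\label{dist}
 \operatorname{dist}\big((\xi',\sqrt c\,\zeta),\partial(cK)\big)
 =c-\max_{u\in\Gamma}\xi'\cdot u-Q(\zeta)+o(1).
\end{equation}
In case (b) this follows from the formula $\min_u(ch(u)-\xi\cdot u)$ for
the distance. For a polytope the minimum runs over finitely many facet
normals, and for $\ell=d$ the minimizers approach $\Gamma$. In case (a),
the points of $\partial K$ nearest to a small $\xi$ are close to
$\Gamma$, and have the form
$\pm(1-\frac12\sum b_jz_j^2+o(|z|^2),z)$. Their squared distance to $\xi$
is
\[
 (1\mp\xi')^2-\sum b_jz_j^2+|z\mp\xi''|^2+o(|z|^2).
\]
Since $b_j<1$, the minimum over $z$ is
$(1\mp\xi')^2-2Q(\xi'')+o(|\xi|^2)$, and~\eqref{dist} follows. Since
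$b_j>0$, the same parametrization gives
\begin{equation}\label{supp}
 h(1,v)=1+\frac12\sum_j\frac{v_j^2}{b_j}+o(|v|^2)\qquad\text{in case (a)}.
\end{equation}

Second, let $t_c=(|x'|^2+|y|^2/c-1)^{1/2}$. For fixed functions
$k_\pm\in L^2(\{|x'|>1\}\times\bbR^n)$,
\begin{equation}\label{orth}
 \|e^{-ict_c}k_++e^{ict_c}k_-\|^2\longrightarrow\|k_+\|^2+\|k_-\|^2 .
\end{equation}
Indeed, $ct_c=ct(x')+|y|^2/(2t(x'))+o(1)$ pointwise. The cross term tends
to zero by dominated convergence and the Riemann--Lebesgue lemma in the
variable $t(x')$.

\medskip\noindent\emph{Step 1: the lower bound.}
Take an amplitude $A$, with density $a$, and a function $p$ with
$\hat p\in C_c^\infty(\bbR^n)$. The entire function
$Z(x',t,y)=A(x',t)\,(e^{it\sQ}p)(y)$ is a Schwartz function of real
arguments. Put
\[
 f(x)=\sum_\pm e^{\mp ict}Z(x',\pm t,\sqrt c\,x''),\qquad t^2=|x|^2-1 .
\]
This is a superposition of the functions
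$e^{ix\cdot(\xi',\sqrt c\zeta)}\Phi_{c-s-Q(\zeta)}(x)$, with
$(\xi',s)\in\operatorname{supp}a$ and $\zeta\in\operatorname{supp}\hat p$.
By~\eqref{dist}, its spectrum lies in $cK$ for large $c$. Dominated
convergence, \eqref{orth} and the unitarity of $e^{it\sQ}$ give
\[
 c^{n/2}\|f\|_{B^c}^2\longrightarrow\|A\|^2\|p\|^2 .
\]
On $B$ we have $f=e^{cw}Z(x',iw,y)+O(1)$. Rescaling $x$ by $\sqrt c$ and
applying Fatou's lemma, we get
\[
 \liminf c^{d/2}e^{-2c}\|f\|_B^2\ge
 \pi^{\ell/2}|A(0,i)|^2\,\|e^{-|y|^2/2}e^{-\sQ}p\|^2 .
\]
This proves the lower bound in~\eqref{goal}. Taking $a\ge0$ shows that
$\Sigma(\Gamma)>0$. If $\ell=d$, then $V$ is bounded, and comparison with
Theorem~\ref{thm1} shows that $\Sigma(\Gamma)<\infty$.

\medskip\noindent\emph{Step 2: compactness.}
Assume either that $\ell=d$ or that we are in case (a). By~\eqref{D}
and~\eqref{supp}, we have $|\xi'|\le C$ and $|\xi''|\le C\sqrt c$ on $D$.
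Let $c\to\infty$ along a sequence realizing the upper limit
in~\eqref{goal}. Choose $f_c$ with $\hat f_c$ smooth and compactly
supported in the interior of $cK$, such that $\|f_c\|_{B^c}=1$ and
$\|f_c\|_B\sim\kappa$. For $x\in\frac12B$, put
\[
 \alpha_c(x',y)=c^{-n/4}e^{-cw(x)}f_c(x).
\]
Apply Lemma~\ref{lem2} to $g=e^{-cw}\varphi$ and to
$g=e^{-cw}\partial_k\varphi$, where $\varphi\in C_c^\infty(\frac12B)$.
With $s=c-\tau$, the transforms in the lemma are bounded pointwise by
\[
 Ce^{-s/2}\|\varphi\|_{L^1}\quad\text{and}\quad
 C(2+s+|\xi_k|)e^{-s/2}\|\varphi\|_{L^1},
\]
respectively. Moreover $|D_\tau|\le C(2+s)^dc^{n/2}$. It follows that
$\alpha_c$ and $\nabla_{x',y}\alpha_c$ are uniformly bounded. Along a
subsequence, $\alpha_c$ converges locally uniformly to a function
$\alpha$.

By~\eqref{shell}, \eqref{ann} and the lower bound in Theorem~\ref{thm1},
we have $\|f_c\|_{\frac12B}\sim\kappa$. Since
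$e^{2c(w-1)}\le e^{-c|x|^2}$, dominated convergence gives
\begin{equation}\label{lim}
 c^{\ell/2}e^{-2c}\kappa^2\longrightarrow
 \pi^{\ell/2}\,\|e^{-|y|^2/2}\alpha(0,\cdot)\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the upper bound in case (b).}
Suppose first that $\ell=d$. By the Riesz representation theorem, there
are $k_\pm\in L^2(B^c)$ with $\|k_+\|^2+\|k_-\|^2=\Sigma(\Gamma)$ such that
\[
 A(0,i)=\sum_\pm\int_{B^c}A(x,\pm t(x))\,\bar k_\pm\,dx
\]
for all amplitudes. Let $\hat\psi\in C_c^\infty(\bbR)$, with $\psi(0)=1$.
For small $\epsilon$, the function $f_c(x)e^{ict}\psi(\epsilon t)$ is an
amplitude. Letting $\epsilon\to0$, we obtain
\[
 e^{-c}f_c(0)=\int_{B^c}f_c\,(e^{ict(x)}\bar k_++e^{-ict(x)}\bar k_-)\,dx .
\]
By~\eqref{orth}, $|\alpha(0)|^2\le\Sigma(\Gamma)$. With~\eqref{lim}, this
proves~\eqref{goal}.

If $\ell<d$, let
$K_\Gamma=\{\xi'\in L:\xi'\cdot u\le1\text{ for all }u\in\Gamma\}$. This
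body has inradius $1$ and contact set $\Gamma$, which spans $L$. Each
slice $f(\cdot,x'')$ of an admissible function has spectrum in
$cK_\Gamma$, and each slice of $B$ lies in the unit ball of $L$.
Integrating over $x''$ shows that $\kappa$ is at most the corresponding
norm for $K_\Gamma$ in dimension $\ell$. The case just proved now gives
both the finiteness of $\Sigma(\Gamma)$ and the upper bound.

In dimension one, Fuchs's theorem~\cite{Fuchs} states that
$1-\lambda_0\sim4\sqrt{\pi c}\,e^{-2c}$. Comparing it with~\eqref{goal}
gives $\Sigma(\{\pm1\})=1/(4\pi)$.

\medskip\noindent\emph{Step 4: the upper bound in case (a).}
By~\eqref{lim}, it suffices to show that
\begin{equation}\label{need}
 \alpha(0,\cdot)=e^{-\sQ}p\quad\text{for some $p$ with }\|p\|^2\le1/(4\pi).
\end{equation}
The functions $X(\sigma)=\frac12(\sigma+\sigma^{-1})$ and
$T(\sigma)=\frac12(\sigma-\sigma^{-1})$ parametrize the hyperbola
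$X^2-T^2=1$ for real $\sigma\ne0$. In the upper half-plane we have
$|\Im X|\le\Im T$ and $X'\ne0$. Also $X(i)=0$, $T(i)=i$ and $X'(i)=1$.

Let $d\nu=|X'|\,d\sigma$. Let $\cH\subset L^2(\nu)$ be the closed space of
functions $F$ such that $F\sqrt{X'}$ belongs to the Hardy space $H^2$ of
the upper half-plane. Cauchy's formula gives
\begin{equation}\label{eval}
 |F(i)|^2\le\|F\|^2/(4\pi),\qquad F\in\cH .
\end{equation}
If $\hat\varphi$ is smooth and supported in $[-\gamma,\gamma]$, then
$\varphi(X)e^{i\gamma T}\in\cH$. Indeed, its product with $\sqrt{X'}$ is
$O((1+|\sigma|)^{-1})$ in the upper half-plane.

Define
\[
 Z_c(\sigma,y)=c^{-n/4}f_c(X,y/\sqrt c)\,
 \exp\Big(ic\,\sgn(T)\sqrt{T^2+|y|^2/c}\Big).
\]
Its squared norm in $L^2(d\nu\,dy)$ is at most $2$, so we may assume that
$Z_c\to Z$ weakly. Pairing with a fixed function and using~\eqref{orth}
shows that $\|Z\|\le1$.

Fix $v\in\bbR^n$, and let $y$ range over a bounded set. On the line
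$x=(s,(y+sv)/\sqrt c)$ we have
\[
 |x|^2-1=(1+|v|^2/c)\big((s-s_c)^2-\rho_c^2\big),
\]
where $s_c\to0$ and $\rho_c\to1$ in $C^1$, as functions of $y$. The
restriction $\varphi_y(s)$ of $f_c$ to this line has spectrum in
$[-\gamma,\gamma]$, with $\gamma=c\,h(1,v/\sqrt c)$. Hence
\[
 Y_c(\sigma,y)=c^{-n/4}\varphi_y(s_c+\rho_cX)\,e^{i\gamma\rho_cT}
\]
belongs to $\cH$ for each $y$. For real $\sigma$ it involves only values
of $f_c$ on $B^c$, and a change of variables shows that it is bounded in
$L^2(d\nu\,dy)$.

On compact sets avoiding $\sigma=0,\pm1$, we can write
$Y_c=e^{i\lambda_c\rho_cT}\,Z_c\circ\Theta_c$. Here the maps $\Theta_c$
converge in $C^1$ to the diffeomorphism
$(\sigma,y)\mapsto(\sigma,y+Xv)$, and by~\eqref{supp}
\[
 \lambda_c=\gamma-\sqrt{c^2+c|v|^2}\longrightarrow
 \lambda=\frac12\sum_j(b_j^{-1}-1)v_j^2 .
\]
Thus $Y_c$ converges weakly to $e^{i\lambda T}Z(\sigma,y+Xv)$. Closed
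subspaces are weakly closed, so this limit belongs to $\cH$ for almost
every $y$. For $v=0$ we have $Y_c(i,y)=\alpha_c(0,y)$, and therefore
$Z(i,y)=\alpha(0,y)$.

Now take the Fourier transform in $y$. For almost every $\zeta$,
\[
 e^{i(\lambda T+X\,v\cdot\zeta)}\hat Z(\cdot,\zeta)\in\cH .
\]
This holds simultaneously for all rational $v$, and then for all $v$ by
continuity. Choose $v_j=\pm\zeta_jb_j/(1-b_j)$, so that
$\lambda=Q(\zeta)$ and $v\cdot\zeta=\pm2Q(\zeta)$. Put
$F=e^{-iQ(\zeta)T}\hat Z(\cdot,\zeta)$. Since $T+X=\sigma$ and
$T-X=-1/\sigma$, we conclude that
\[
 I_1F,\ I_2F\in\cH,\qquad I_1=e^{2iQ(\zeta)\sigma},\quad
 I_2=e^{-2iQ(\zeta)/\sigma}.
\]
The singular inner functions $I_1$ and $I_2$ have their masses at the
distinct points $\infty$ and $0$. By uniqueness of the canonical
factorization~\cite[Chapter~II]{Garnett}, $I_1H^2\cap I_2H^2=I_1I_2H^2$.
Applying this to $I_1I_2F\sqrt{X'}$ shows that $F\in\cH$.
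Now~\eqref{eval} gives
\[
 e^{2Q(\zeta)}|\hat Z(i,\zeta)|^2\le\|\hat Z(\cdot,\zeta)\|^2/(4\pi).
\]
Integration in $\zeta$ yields~\eqref{need}, and Theorem~\ref{thm2} is
proved. \qed

\section{Appendix}\label{A3}
Here we prove Theorem~\ref{thm3}. The lower bound follows from
Theorem~\ref{thm1}, applied to the inscribed disc of $\cW$.

For the upper bound, identify $\bbR^2$ with the complex plane. Each body
is contained in a regular polygon circumscribed about its inscribed disc.
After a common rotation, there is therefore a real $\alpha$ such that
\[
 \Re(x\bar\nu)\le1\quad(x\in\cW,\ \nu^p=1),\qquad
 \Re(\xi\bar\nu)\le1\quad(\xi\in K,\ \nu^q=e^{iq\alpha}).
\]
Let $f$ have spectrum in $cK$, and put
$G(\xi)=\int_\cW|f(x)|^2e^{-2ic\,x\cdot\xi}dx$. The Fourier transform of
$|f|^2$ is continuous and supported in $2cK$. Hence
\begin{equation}\label{G}
 G(0)=\|f\|_\cW^2,\qquad
 |G(\xi)|\le\|f\|^2_{\cW^c}\quad\text{for }\xi\notin\operatorname{int}K .
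\end{equation}
We shall evaluate $G$ on a pencil of normal operators whose spectra avoid
$\operatorname{int}K$. The form of the pencil comes from the model of
Berger, Coburn and Lebow for commuting isometries~\cite{BCL}.

Since $p,q\ge4$, the Euclidean or hyperbolic plane has a tiling by regular
$q$-gons with $p$ tiles at each vertex. For an oriented edge $e$, let
$\bar e$ be its reversal, and let $\sigma e$ be the next edge
counterclockwise about its initial vertex. The map
$e\mapsto\sigma\bar e$ runs clockwise around a tile. By integrating a
primitive of a suitable multiple of the area form, we obtain real numbers
$\vartheta(e)=-\vartheta(\bar e)$ whose clockwise sum around every tile is
$q(\alpha-\frac\pi2)$. On $\ell^2$ of the oriented edges, define unitary
operators by
\[
 \sU\delta_e=\delta_{\sigma e},\qquad
 \sJ\delta_e=e^{i\vartheta(e)}\delta_{\bar e}.
\]
Then $\sU^p=I$, $\sJ^2=I$ and $(i\sU\sJ)^q=e^{iq\alpha}I$. Put
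$Z_+(t)=\sU(t+i\sJ)$ and $Z_-(t)=(t-i\sJ)\sU^*$, and consider the entire
function
\[
 F(t)=\int_\cW|f(x)|^2\exp\big(-ic[\bar xZ_+(t)+xZ_-(t)]\big)\,dx .
\]

Let $t=\tan\theta$ be real, with $|\theta|<\frac\pi2$. Then $Z_-=Z_+^*$, and
\[
 Z_+=\sec\theta\;(i\sU\sJ)\,e^{-i\theta\sJ}
\]
is normal, so $F(t)=G(Z_+)$. The unitary operator $Z_+\cos\theta$ is
within $|e^{i\theta}-1|$ of $i\sU\sJ$ in norm. Each point of its spectrum
therefore makes an angle at most $|\theta|$ with some $\nu$ satisfying
$\nu^q=e^{iq\alpha}$. The corresponding point $\xi$ of the spectrum of
$Z_+$ has $\Re(\xi\bar\nu)\ge1$, and lies outside $\operatorname{int}K$.
By~\eqref{G}, $\|F(t)\|\le\|f\|_{\cW^c}^2$ for real $t$.

For $\Im t\ge0$, the self-adjoint part of the exponent in $F$ is
$c\Im t\,(\bar x\sU+x\sU^*)\le2c\Im t$. Thus $e^{2ict}F(t)$ is bounded in
the upper half-plane. The Phragm\'en--Lindel\"of principle gives
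\begin{equation}\label{PL}
 \|F(i)\|\le e^{2c}\|f\|^2_{\cW^c}.
\end{equation}

It remains to show that $\|F(i)\|\ge G(0)$. Let $\sJ'=\sU\sJ\sU^*$. Up to
phases, $\sJ$ and $\sJ'$ are involutions of the set of oriented edges, and
they commute with the orientation-preserving symmetries of the tiling.
They move a given edge $e$ by the half-turns about the midpoints of $e$
and of $\sigma^{-1}e$, respectively. The product of half-turns about
distinct points is a nontrivial translation. The orbit of $e$ is
therefore a doubly infinite path, whose steps are given alternately by
$\sJ$ and $\sJ'$.

Along this path, solve $\sJ v=-v$ and $\sJ'v=v$ recursively, with entries
of modulus one. Truncating and normalizing gives unit vectors $v_k$ with
$(I+\sJ)v_k\to0$ and $(I-\sJ')v_k\to0$. Since $Z_+(i)=i\sU(I+\sJ)$ and
$Z_-(i)=i\sU^*(I-\sJ')$, we have $Z_\pm(i)v_k\to0$. Consequently
$F(i)v_k-G(0)v_k\to0$. With~\eqref{G} and~\eqref{PL}, this gives
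$\|f\|_\cW\le e^c\|f\|_{\cW^c}$. \qed

\end{document}
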